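# A Short Proof of the Bulk Johnson-Lindenstrauss Lemmas

Claude

*Autonomous unpublished manuscript*

**Abstract.** Casey's bulk Johnson-Lindenstrauss lemmas say that a matrix with i.i.d. sub-gaussian entries approximately preserves most distances in a point set, with a target dimension governed by a stable rank of the difference vectors. We give short, self-contained proofs of both of his main theorems, including the explicit Gaussian constants. One scalar inequality lets the Gaussian computation serve for every sub-gaussian distribution. The theorem for general datasets then follows from a first moment count. The theorem for i.i.d. samples follows from Jensen's inequality, with no graph decomposition and no matrix concentration inequality. Both theorems come out stronger: the number of points disappears from the target dimension, and for i.i.d. samples so does the logarithm of the ambient dimension.

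- MSC: primary 68Q87, 60B20; secondary 60E15
- keywords: dimension reduction, Johnson-Lindenstrauss lemma, stable rank, intrinsic dimension, Gaussian comparison

## 1 Introduction

Let $X$ be a set of $N$ points in $\mathbb R^D$ and let $0<\epsilon<1$. The Johnson-Lindenstrauss lemma [JL84] supplies a random $k\times D$ matrix $Z$ and a scale $\gamma$ such that, with probability at least $1-\delta$, every pair $x,x'\in X$ obeys

$$
(1-\epsilon)\|x-x'\|_2\le \sqrt{\frac{\gamma}{k}}\,\|Z(x-x')\|_2\le(1+\epsilon)\|x-x'\|_2. \tag{JL}
$$

Here $k$ is of order $\epsilon^{-2}\log(N/\delta)$, and linear maps cannot in general avoid the $\epsilon^{-2}\log N$ [LN14]. If a fraction $\eta$ of the pairs may be lost, a folklore use of Markov's inequality lowers $k$ to order $\epsilon^{-2}\log(1/(\eta\delta))$. See [BFN19] for related average measures of distortion.

Casey [Cas23] showed that the cost of a small $\delta$ drops when the difference vectors are spread over many directions. His two main results are theorem 2.0.6, for general datasets, and theorem 4.1.5, for i.i.d. samples. We reprove both. For the first, divide the difference vectors into batches of size about $M$, and let $R$ be the least stable rank of $\eta M$ vectors from one batch. Theorem 2.2 shows that

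$$
k\ge\frac{C_*}{\epsilon^2}\cdot\frac{\eta M\log(2e/\eta)+\log(1/\delta)}{R}
$$

preserves a fraction $1-2\eta$ of the distances. Casey has $\log(N^2/(M\delta))$ in place of $\log(1/\delta)$. For i.i.d. samples whose unit differences have intrinsic dimension $\hat r$, theorem 3.3 needs only $k$ of order $\epsilon^{-2}\big(\log(2/\eta)+\log(2/\delta)/(\eta\hat r)\big)$.

We keep Casey's idea of adding up distorted vectors to form one quadratic form in the rows of $Z$. He bounds that form by reworking the proof of the Hanson-Wright inequality from [RV13], which uses Bernstein's inequality on the diagonal and decoupling off it. He then gives a second argument to obtain the Gaussian constants.

The closest later work concerns the Hanson-Wright inequality itself. Ziemann [Zie25] removed the decoupling by exchanging coordinates for Gaussians one at a time, in the manner of Lindeberg. He still splits off the diagonal, bounds it by a separate lemma, and recombines the two parts. Skórski [Sko] includes the diagonal in the exchange by tilting, and gets sharp constants through a delicate analysis, for variables whose sub-gaussian variance proxy equals their variance. We borrow the exchange from these papers. With a large enough Gaussian, one Taylor estimate exchanges the linear and square terms together, for any sub-gaussian distribution. Nothing is split, and only the Gaussian computation remains, which the explicit constants require anyway. Concavity of the logarithm does that computation in a few lines.

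For i.i.d. samples, Casey builds independent batches from the Walecki decomposition of the complete graph, bounds their norms by the matrix Bernstein inequality, and controls the order statistics of those norms. We need none of these steps, because a second moment identity can replace the norm bound.

Section 2 treats general datasets and section 3 treats i.i.d. samples. The appendix proves the Gaussian comparison and checks the constants. The proof of the first theorem consists of section 2 and the appendix only. All citations are for credit, and no proof depends on them.

### 1.1 Notation

We write $\|A\|$ and $\|A\|_F$ for the operator and Frobenius norms, and $r_\infty(A)=\|A\|_F^2/\|A\|^2$ for the stable rank. A finite list of vectors is identified with the matrix having those columns. The relation $A\preceq B$ means that $B-A$ is positive semidefinite. Functions act on symmetric matrices through their eigenvalues. We put $\hat y=y/\|y\|_2$, with $\hat 0=0$.

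Throughout, $0<\epsilon,\eta,\delta<1$ and $N\ge2$. The $k\times D$ matrix $Z$ has i.i.d. mean-zero unit-variance entries, with

$$
K=\|Z_{11}\|_{\psi_2}=\inf\{t>0:\mathbb E\exp(Z_{11}^2/t^2)\le2\}<\infty .
$$

Jensen's inequality gives $K>1$. Every result holds for both of the following choices of $\gamma$, $C_*$, and an auxiliary scale $L$.

- *General case:* $\gamma=1+\epsilon^2$, $\ C_*=8\cdot14^4K^4$, and $L=14K$.
- *Standard Gaussian entries:* $\gamma=S/(1+\sqrt2)$, $\ C_*=S^2/4$, and $L=1$, where $S=(1+\epsilon)^2+\sqrt2\,(1-\epsilon)^2$.

The Gaussian values are exactly Casey's $\gamma(\epsilon)$ and $C(\epsilon)$. For $\epsilon\le2/3$ we have $S<3$, so $C_*<2.25$ there. In the general case he leaves the absolute constant unspecified, and we have not tried to make ours small.

## 2 Controlling the Number of Bad Minibatches

To handle both cases together, set

$$
\tau=\frac{2\epsilon}{\sqrt{C_*}},\qquad \sigma=\sqrt2\,\tau,\qquad q=e^{-k\tau^2/4}=e^{-k\epsilon^2/C_*},\qquad W=I+\frac1{L^2}\Big(\frac{Z^\top Z}{k}-I\Big).
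$$

Note that $W\succeq0$, since $L\ge1$. Call a vector $y$

$$
\textit{long}\ \text{ if }\ y^\top Wy>(1+\sigma)\|y\|_2^2,\qquad \textit{short}\ \text{ if }\ y^\top Wy<(1-\tau)\|y\|_2^2 .
$$

The arithmetic in lemma 4.2 shows that $\tau<1$, and that (JL) holds whenever $x-x'$ is neither long nor short.

We use just one property of $Z$, proved in lemma 4.1. For every symmetric $T$ with eigenvalues in $[-1,1)$,

$$
\mathbb E\,e^{\ell(T)}\le1,\qquad\text{where}\quad \ell(T)=\frac k2\big(\operatorname{tr}(TW)+\log\det(I-T)\big). \tag{2.1}
$$

We also use the elementary bounds

$$
\log(1+x)\ge x-\frac{x^2}2\quad(x\ge0),\qquad \log(1+x)\le x-\frac{x^2}4\quad(0\le x\le\sqrt2). \tag{2.2}
$$

For the second, the right side minus the left side vanishes at $0$, has derivative $x(1-x)/(2+2x)$, and is positive at $\sqrt2$.

**Lemma 2.1.** *Let $A$ be a fixed nonzero matrix with columns in $\mathbb R^D$. The probability that all its columns are long is at most $q^{r_\infty(A)}$. The same holds for short.*

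*Proof.* The matrix $B=AA^\top/\|A\|^2$ has eigenvalues in $[0,1]$ and trace $r=r_\infty(A)$. For $-1\le t<1$, concavity gives $\log(1-tx)\ge x\log(1-t)$ on $[0,1]$, so

$$
\ell(tB)\ge\frac k2\big(t\operatorname{tr}(BW)+r\log(1-t)\big).
$$

If all columns are long, then $\operatorname{tr}(BW)\ge(1+\sigma)r$, and we take $t=\sigma/(1+\sigma)$. If all are short, then $\operatorname{tr}(BW)\le(1-\tau)r$, and we take $t=-\tau$. The resulting lower bounds for $\ell(tB)$ are

$$
\frac{kr}2\big(\sigma-\log(1+\sigma)\big)\qquad\text{and}\qquad\frac{kr}2\big(\tau^2-\tau+\log(1+\tau)\big).
$$

By (2.2), each is at least $kr\tau^2/4$. So the event in question forces $e^{\ell(tB)}\ge q^{-r}$, and Markov's inequality with (2.1) finishes the proof. ∎

Let $X=\{x_1,\dots,x_N\}$. Partition the $\binom N2$ difference vectors $x_i-x_j$, $i<j$, into *batches*, each of size between $M$ and $2M$. This allows for Casey's enlargement of batches to absorb a remainder. Suppose $\eta M$ is a positive integer. A *minibatch* is a choice of $\eta M$ vectors from one batch, and $R_\infty(\eta M)$ is the least stable rank of a minibatch.

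**Theorem 2.2.** *Let $X$ be any set of $N$ points in $\mathbb R^D$, with batches as above. With probability at least $1-\delta$, at least $(1-2\eta)\binom N2$ pairs satisfy (JL), provided*

$$
k\ge\frac{C_*}{\epsilon^2}\left(\log(2e/\eta)\frac{\eta M}{R_\infty(\eta M)}+\frac{\log(1/\delta)}{R_\infty(\eta M)}\right).
$$

Theorem 2.0.6 of [Cas23] is this statement for $\epsilon\le2/3$, with the larger quantity $\log(N^2/(M\delta))$ in place of $\log(1/\delta)$. The proof uses the deletion method [AS16, chapter 3].

*Proof.* Write $m=\eta M$ and $R=R_\infty(\eta M)$, and let $J$ be the number of batches. Call a minibatch *bad* if its vectors are all long or all short, and let $F$ count the bad minibatches. By lemma 2.1 and the assumption on $k$,

$$
\mathbb EF\le2J\binom{2M}{m}q^R\le2J\,(2e/\eta)^m q^R\le2J\delta .
$$

So $F\le2J$ with probability at least $1-\delta$.

Delete one vector from each bad minibatch. Every batch now has at most $m-1$ long vectors and at most $m-1$ short ones. When $F\le 2J$, the original number of long or short vectors was therefore at most

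$$
F+2J(m-1)\le2\eta JM\le2\eta\binom N2. \qquad ∎
$$

Rescaling a vector does not affect whether it is long or short. The theorem therefore also holds with stable ranks computed from the unit normalized minibatches.

## 3 Theorems for i.i.d. Samples

Now let $x_1,\dots,x_N$ be independent copies of an arbitrary random vector $\xi\in\mathbb R^D$, independent of $Z$. Put $u=\widehat{\xi-\xi'}$, with $\xi'$ an independent copy of $\xi$. Let $\hat r\in[1,D]$ be any number with

$$
\|\mathbb E\,uu^\top\|\le1/\hat r .
$$

Casey's intrinsic dimension of the unit difference vector is such a number.

### 3.1 Controlling Most Directions

Lemma 2.1 used that the eigenvalues of $B$ lie in $[0,1]$, that is, $B^2\preceq B$. It is enough for this to hold on average, and for a sum of independent rank one matrices the average can be computed exactly.

The next proof averages (2.1) over a random $T$, and then changes the law of $T$ after seeing $Z$. This is the PAC-Bayesian method; see [CG17, Zhi21] for other uses with random matrices. The second moment computation is the one familiar from Maurey's empirical method [Pis81].

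**Lemma 3.1.** *Let $0<\beta<1$ and let $n$ be a positive integer. Put $d=\max(\beta\hat r,1)$ and $\kappa=1+(n-1)/d$. Then*

$$
\mathbb P_Z\big\{\,\mathbb P_u\{u\text{ is long}\}\ge\beta\,\big\}\le\beta^{-n}q^{\,n/\kappa},
$$

*and the same holds for short.*

*Proof.* Take independent copies $u_1,\dots,u_n$ of $u$, independent of $Z$, and set

$$
B=\frac1\kappa\sum_{i=1}^n u_iu_i^\top,\qquad r=\frac n\kappa .
$$

Fix a matrix $Z$ in the event to be bounded. Let $\mathbb E'$ denote expectation over the $u_i$, conditioned on all of them being long (respectively, short). The conditioning event has probability at least $\beta^n$.

Under this conditioning the $u_i$ are i.i.d. unit vectors. Their second moment matrix $\Sigma$ has trace $1$ and satisfies $\Sigma\preceq\beta^{-1}\mathbb E\,uu^\top$, so $\|\Sigma\|\le1/d$. Hence

$$
\mathbb E'B=r\Sigma,\qquad \mathbb E'B^2=\frac{n\Sigma+n(n-1)\Sigma^2}{\kappa^2}\preceq r\Sigma. \tag{3.1}
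$$

In each case we give a function $f:[0,\infty)\to[-1,1)$, not depending on $Z$, for which

$$
\mathbb E'\ell(f(B))\ge kr\tau^2/4. \tag{3.2}
$$

*Long case.* Take $f(x)=1-(1+\sigma)^{-x}$. The function

$$
\frac{f(x)}x=\int_0^{\log(1+\sigma)}e^{-sx}\,ds
$$

is convex and decreasing. Its tangent at $x=1$ gives $f(x)\ge f(1)x+c(x-x^2)$ for all $x\ge0$, with some $c\ge0$. By (3.1), $\mathbb E'f(B)\succeq\frac{\sigma}{1+\sigma}\,r\Sigma$. Also $\log\det(I-f(B))=-\log(1+\sigma)\operatorname{tr}B$. Since $W\succeq0$ and $\operatorname{tr}(\Sigma W)\ge1+\sigma$,

$$
\mathbb E'\ell(f(B))\ge\frac{kr}2\big(\sigma-\log(1+\sigma)\big)\ge\frac{kr\tau^2}4 .
$$

*Short case.* Take $f(x)=-\min(\tau x,1)$. Then $f(x)\ge-\tau x$ and $\log(1-f(x))\ge\tau x-\tau^2x^2/2$. The latter is (2.2) when $\tau x\le1$, and otherwise follows from $\log2>1/2$. Since $W\succeq0$ and $\operatorname{tr}(\Sigma W)\le1-\tau$, equation (3.1) gives

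$$
\mathbb E'\ell(f(B))\ge\frac{kr}2\Big(-\tau(1-\tau)+\tau-\frac{\tau^2}2\Big)=\frac{kr\tau^2}4 .
$$

By (3.2) and Jensen's inequality, every $Z$ in the event satisfies

$$
\mathbb E_{u_1,\dots,u_n}e^{\ell(f(B))}\ge\beta^n\,\mathbb E'e^{\ell(f(B))}\ge\beta^nq^{-r}.
$$

By (2.1) and Fubini's theorem, the left side has mean at most $1$ over $Z$. Markov's inequality completes the proof. ∎

*Remark 3.2.* The proof applies equally when $u$ is uniform on the list $\widehat Y$ of unit difference vectors of a fixed dataset, with $\hat r=r_\infty(\widehat Y)$. Taking $\beta=\eta$ and $n=\lceil d\rceil$ gives the conclusion of theorem 2.2, with no batches, whenever

$$
k\ge\frac{2C_*}{\epsilon^2}\left(\log(1/\eta)+\frac{\log(2/\delta)}{\max(\eta\,r_\infty(\widehat Y),1)}\right).
$$

For the standard simplex in $\mathbb R^D$, for example, $r_\infty(\widehat Y)=D-1$.

### 3.2 Passing to the Sample

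Once $Z$ is fixed, the fraction of distorted pairs is a $U$-statistic. We bound it with Hoeffding's average over permutations [Hoe63, section 5].

**Theorem 3.3.** *Let $\theta>0$ and $\rho\ge2\eta$. With probability at least $1-2\delta$ over $(Z,X)$, at least $(1-\rho)\binom N2$ pairs satisfy (JL), provided*

$$
k\ge\frac{C_*}{\epsilon^2}\left(\Big(1+\frac1\theta\Big)\log\frac{1+\theta}\eta+(1+\theta)^2\frac{\log(2/\delta)}{\max(\eta\hat r,1)}\right)
\quad\text{and}\quad
N-1\ge4\Big(1+\frac1\theta\Big)^2\frac{\log(1/\delta)}\rho .
$$

For most purposes one can take $\theta=1$ and $\rho=2\eta$. The two parameters are there to recover Casey's constants in corollary 3.4.

*Proof.* Apply lemma 3.1 with $\beta=\eta/(1+\theta)$ and $n=\lceil d/\theta\rceil$. Then

$$
\kappa\le1+\frac1\theta,\qquad\frac\kappa n\le\frac1n+\frac1d\le\frac{1+\theta}d\le\frac{(1+\theta)^2}{\max(\eta\hat r,1)} .
$$

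The assumption on $k$ thus gives $\beta^{-n}q^{n/\kappa}\le\delta/2$. So with probability at least $1-\delta$ over $Z$,

$$
p:=\mathbb P_u\{u\text{ is long or short}\}\le2\beta\le\frac{\rho}{1+\theta}.
$$

Fix such a $Z$. Let $U$ be the fraction of pairs whose difference is long or short, and let $h=\lfloor N/2\rfloor$. For a permutation $\pi$ of the indices, count the long or short vectors among $x_{\pi(2i-1)}-x_{\pi(2i)}$, $1\le i\le h$. This count is binomial with parameters $h$ and $p$, and its average over all $\pi$ is $hU$. With $\lambda=\theta/(1+\theta)$, Jensen's inequality gives

$$
\mathbb E_X(1+\theta)^{hU}\le(1+\theta p)^h\le e^{h\rho\lambda}.
$$

Since $\log(1+\theta)=-\log(1-\lambda)\ge\lambda+\lambda^2/2$, Markov's inequality yields $\mathbb P_X\{U\ge\rho\}\le e^{-h\rho\lambda^2/2}$. This is at most $\delta$ by the assumption on $N$. ∎

We now deduce theorem 4.1.5 of [Cas23], without its integrality conditions. We take $D\ge2$ so that its bound on $k$ is finite.

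**Corollary 3.4.** *Let $0<\zeta\le1/2$, $\alpha>0$, and $C_\alpha=\alpha+\frac43+\sqrt{2\alpha}$. Suppose*

$$
t':=\frac{8\alpha\hat r\log\frac{3(N-1)}{2\delta}}{\zeta(N-1)}<1\qquad\text{and}\qquad M:=\frac{\alpha\hat r\log(6eD/\zeta)}{1-t'}\le\frac{N-1}8 .
$$

*With probability at least $1-2\delta$ over $(Z,X)$, at least $(1-2\eta)(1-\zeta)\binom N2$ pairs satisfy (JL), provided*

$$
k\ge\frac{C_*C_\alpha}{\epsilon^2}\left(\log(2e/\eta)\frac{\log(6eD/\zeta)}{1-t'}+\frac{\log\big(N^2/(\alpha\hat r\delta\log D)\big)}{\alpha\max(\eta\hat r,1)}\right).
$$

*Proof.* We may assume $\eta<1/2$. Put $\rho=1-(1-2\eta)(1-\zeta)\ge\max(2\eta,\zeta)$ and $\theta=1/\sqrt{2\alpha}$. We have

$$
C_\alpha\ge1+\frac1\theta,\qquad \frac{C_\alpha}\alpha\ge(1+\theta)^2,\qquad \alpha\hat r\log D\le M\le \frac{N^2}2,
$$

and $\log(2e/\eta)\log(6eD/\zeta)\ge\log(D/\eta)$. Therefore

$$
\frac{k\epsilon^2}{C_*}\ge\Big(1+\frac1\theta\Big)\log\frac D\eta+(1+\theta)^2\frac{\log(2/\delta)}{\max(\eta\hat r,1)}. \tag{3.3}
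$$

If $(1+\theta)^2\le\hat r$, then $1+\theta\le D$, and $t'<1$ gives

$$
N-1\ge\frac{4\hat r}{\theta^2}\,\frac{\log(1/\delta)}\zeta\ge4\Big(1+\frac1\theta\Big)^2\frac{\log(1/\delta)}\rho .
$$

So theorem 3.3 applies.

If $(1+\theta)^2>\hat r$, then (3.3) gives $q\le\eta\delta$. By lemma 2.1 for a single column, the fraction $U$ of long or short pairs has mean at most $2\eta\delta$. Hence $U\le2\eta\le\rho$ with probability at least $1-\delta$. ∎

## 4 Appendix

The first lemma is inequality (2.1). It says that the Laplace transform of $W$ is at most that of a Gaussian sample covariance matrix.

**Lemma 4.1.** *If $T$ is a symmetric $D\times D$ matrix with eigenvalues in $[-1,1)$, then*

$$
\mathbb E\exp\Big(\frac k2\operatorname{tr}(TW)\Big)\le\det(I-T)^{-k/2}.
$$

*Proof.* Let $v=Z_{11}/L$ and let $g$ be standard Gaussian. We first show that for $-1\le t<1$ and $b\in\mathbb R$,

$$
\mathbb E\exp\Big(\frac t2(v^2-\mathbb Ev^2)+bv\Big)\le\mathbb E\exp\Big(\frac t2(g^2-1)+bg\Big). \tag{4.1}
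$$

In the Gaussian case the two sides are equal. In the general case, let $\omega$ be the exponent on the left, and put

$$
w=Z_{11}/K=14v,\qquad s=1+w^2,\qquad a=(t^2+b^2)/196 .
$$

Then $\mathbb E\omega=0$ and $\mathbb Ee^s\le2e$. Since $\mathbb Ew^2<1$,

$$
|\omega|\le\frac{|t|s}{392}+\frac{|bw|}{14}\le\min\Big(s\sqrt a,\ \frac s2+a\Big).
$$

The first bound uses $|w|\le s/2$, and the second uses $|bw|/14\le w^2/4+b^2/196$. From $e^\omega\le1+\omega+\frac12\omega^2e^{|\omega|}$ and $s^2\le8e^{s/2}$ we get

$$
\mathbb Ee^\omega\le1+4ae^a\,\mathbb Ee^s\le1+22ae^a\le e^{23a}\le e^{(t^2+b^2)/8}.
$$

On the other hand, completing the square shows that the right side of (4.1) has logarithm

$$
\frac12\int_0^t\frac{x\,dx}{1-x}+\frac{b^2}{2(1-t)}\ \ge\ \frac{t^2}8+\frac{b^2}4,
$$

because $1-x$ and $1-t$ lie in $(0,2]$. This proves (4.1).

The expectation in the lemma factors over the rows of $Z$, so we may take $k=1$. With $v_j=Z_{1j}/L$,

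$$
\frac12\operatorname{tr}(TW)=\frac12\operatorname{tr}T+\sum_j\frac{T_{jj}}2\,(v_j^2-\mathbb Ev_j^2)+\sum_{i<j}T_{ij}v_iv_j .
$$

Condition on all coordinates but $v_j$. The terms involving $v_j$ have the form in (4.1), with $t=T_{jj}\in[-1,1)$. So the expected exponential does not decrease when we replace $v_j$ by an independent standard Gaussian $g_j$, and $\mathbb Ev_j^2$ by $1$. After doing this for each $j$ in turn, the exponent is $\frac12\sum_{i,j}T_{ij}g_ig_j$. Its expected exponential is the Gaussian integral $\det(I-T)^{-1/2}$. ∎

The last lemma relates long and short vectors to (JL). The ratio $\sigma/\tau=\sqrt2$ is Casey's choice for the Gaussian case.

**Lemma 4.2.** *We have $\tau<1$. If $y=x-x'$ is neither long nor short, then (JL) holds.*

*Proof.* By the definition of $W$, such a vector satisfies

$$
(1-L^2\tau)\|y\|_2^2\le\frac1k\|Zy\|_2^2\le(1+L^2\sigma)\|y\|_2^2 .
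$$

In the general case, $L^2\tau<L^2\sigma=\epsilon$, so $\tau<1$. Also $(1\pm\epsilon)^2/\gamma=1\pm2\epsilon/(1+\epsilon^2)$, and $\epsilon\le2\epsilon/(1+\epsilon^2)$, so (JL) follows.

In the Gaussian case, $\tau=4\epsilon/S$, so

$$
1-\tau=\frac{S-4\epsilon}S=\frac{(1-\epsilon)^2}\gamma>0,\qquad1+\sigma=\frac{S+4\sqrt2\,\epsilon}S=\frac{(1+\epsilon)^2}\gamma. \qquad ∎
$$

## Literature Cited

[AS16] N. Alon and J. H. Spencer, *The Probabilistic Method*, 4th ed., Wiley, 2016.

[BFN19] Y. Bartal, N. Fandina, and O. Neiman, *Dimensionality reduction: theoretical perspective on practical measures*, Advances in Neural Information Processing Systems 32, 2019.

[Cas23] M. P. Casey, *Bulk Johnson-Lindenstrauss lemmas*, arXiv:2307.07704.

[CG17] O. Catoni and I. Giulini, *Dimension-free PAC-Bayesian bounds for matrices, vectors, and linear least squares regression*, arXiv:1712.02747.

[Hoe63] W. Hoeffding, *Probability inequalities for sums of bounded random variables*, J. Amer. Statist. Assoc. 58 (1963), 13–30.

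[JL84] W. B. Johnson and J. Lindenstrauss, *Extensions of Lipschitz mappings into a Hilbert space*, Contemp. Math. 26 (1984), 189–206.

[LN14] K. G. Larsen and J. Nelson, *The Johnson-Lindenstrauss lemma is optimal for linear dimensionality reduction*, arXiv:1411.2404.

[Pis81] G. Pisier, *Remarques sur un résultat non publié de B. Maurey*, Séminaire d'Analyse Fonctionnelle 1980–1981, exposé 5, École Polytechnique.

[RV13] M. Rudelson and R. Vershynin, *Hanson-Wright inequality and sub-gaussian concentration*, Electron. Commun. Probab. 18 (2013), no. 82, 1–9.

[Sko] M. Skórski, *A sharp Hanson-Wright inequality by diagonal tilting*, arXiv:2612.51047.

[Zhi21] N. Zhivotovskiy, *Dimension-free bounds for sums of independent matrices and simple tensors via the variational principle*, arXiv:2108.08198.

[Zie25] I. Ziemann, *An elementary proof of the Hanson-Wright inequality*, arXiv:2509.00881.
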